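# Boundary Estimation of Invertible Models and the Minimax Exponent in Transformation Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate $\theta_0$ in the model $Y_i=m(X_i,h_0(Z_i,U_i),\theta_0)$, where $Z_i\in[0,1]^d$ is a subvector of $X_i$ and $U_i$ is independent of $X_i$. The unknown $h_0$ is $s$-Hölder in $Z_i$, with $s$ known, and is increasing and bi-Lipschitz in $U_i$. The density of $X_i$ is only bounded above and away from zero. When the lower endpoint of the support of $Y_i$ stably identifies $\theta_0$, we construct a uniformly asymptotically normal estimator with rate $n^{-r}\log^{5/2}n$, where
$$r=\min\Big\{\frac{2s+d}{2s+2d},\ \frac{s+(s\wedge1)(2s+d)/(s+d)}{d+2(s\wedge 1)}\Big\}.$$
In transformation models satisfying primitive identification conditions, no estimator attains a larger exponent. The exponent exceeds $1/2$ exactly when $s+(s\wedge1)s/(s+d)>d/2$, which covers every smoothness level allowed by the $\sqrt n$ theorem of Santos (2011). Without the endpoint condition, we obtain $\sqrt n$ asymptotic normality for $s>d/2$ under global and local identification.

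KEYWORDS: Nonseparable models, parameter dependent support, minimax rates, rough design.

## 1 Introduction

In a model that is invertible in a scalar unobservable, the parameters determine every conditional quantile of the outcome. This includes the endpoints of its support, which can be far more informative than interior quantiles.

Santos (2011) estimates such models by turning the quantile restrictions into one conditional moment restriction. His main result, Theorem 4.1, gives $\sqrt n$ asymptotic normality for the finite dimensional parameter. It requires more than $(d_x+1)/2$ derivatives of the unknown function, where $d_x$ is the number of regressors. It also requires sieve approximation rates for projections that depend on the distribution of the regressors. He shows that differentiability in quadratic mean fails when the support moves with the parameter, and leaves optimality open.

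In this paper we address that question at the level of rates. We consider
$$Y_i=m(X_i,h_0(Z_i,U_i),\theta_0),\qquad X_i=(W_i,Z_i),\quad Z_i\in[0,1]^d, \tag{1}$$
where $m$ is known and $h_0$ is $s$-Hölder in $z$ and bi-Lipschitz in $u$. The density of $X_i$ is bounded above and away from zero, but need not be continuous. Define
$$a\equiv s\wedge1,\qquad \sigma\equiv\frac{s}{s+d},\qquad r\equiv\min\Big\{\frac{1+\sigma}{2},\ \frac{s+a(1+\sigma)}{d+2a}\Big\}. \tag{2}$$
We prove three results.

1. Suppose the lower endpoint identifies $\theta_0$ in the sense of Assumption 2.3. For every known $s>0$ there is an estimator that converges at rate $n^{-r}\log^{5/2}n$ and is asymptotically standard normal after studentization, uniformly over the model.
2. In the transformation models of Proposition 2.1, no estimator converges uniformly at rate $n^{-r-\eta}$ for any $\eta>0$. In these models $\sqrt n$ estimation is therefore possible above an explicit smoothness threshold $s_*(d)<d/2$ and impossible below it.
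3. If Assumption 2.3 is replaced by the identification conditions of Santos (2011), then $s>d/2$ suffices for $\sqrt n$ asymptotic normality.

The following heuristic explains (2). The endpoint can be located within about $\epsilon=n^{-\sigma}$. We compare observations with nearly equal $Z_i$ through a statistic that vanishes outside a strip of height $\epsilon$ above it. Each comparison has variance of order $\epsilon$, while its mean has slope of order one in $\theta$. There are about $n^2\delta^d$ pairs at distance $\delta\le n^{-1/d}$, so the standard error is $(\epsilon/n^2\delta^d)^{1/2}$. After a polynomial correction the bias is about $\delta^an^{-(s-a)/d}$, with no penalty for the narrowness of the strip. Optimizing over $\delta$ gives $n^{-r}$.

Several literatures are related. Brown and Wegkamp (2002), Komunjer and Santos (2010) and Poirier (2017) study estimation from independence restrictions at rate $\sqrt n$. Hirano and Porter (2003) and Chernozhukov and Hong (2004) treat parametric models with parameter dependent support, where the rate is $n$. Hall and Van Keilegom (2009) and Jirak et al. (2014) estimate boundary curves. Reiß and Selk (2017) obtain the rate $n^{-(s+1/2)/(s+1)}$ for linear functionals of a boundary, which corresponds to the first term of (2) with $d=1$. Neumeyer et al. (2020) prove consistency for a transformation parameter in boundary regression.

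The closest work in method concerns variance estimation under rough designs. Differencing nearby observations is an established device (Yatchew, 1997; Robins et al., 2008). We take its two-scale polynomial correction from Aronow and Lopatto (2026) and Dobriban et al. (2026). Our lower bound also borrows three ideas from Aronow and Lopatto (2026): truncated cardinal polynomials, the realization of moment corrections through a random design density, and a reweighting of the prior that cancels the normalization of that density. Those papers do not treat moving supports. The contribution here is the interaction between an unknown support and a rough design. It produces the second term of (2), which is the smaller one when $s<d/\sqrt2$ and which determines the $\sqrt n$ threshold.

Section 2 presents the model and the estimator. Section 3 gives a preliminary rate and the lower bound, Section 4 gives the limiting distribution, and Section 5 concludes. Proofs are in the Appendix.

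## 2 The Estimator

Let $\mu$ be a known probability measure with compact support $\mathcal W\subset\mathbf R^{d_w}$, so that $W_i$ may be continuous or discrete. Let $d\ge1$, $\mathcal X\equiv\mathcal W\times[0,1]^d$, and let $\nu$ be the product of $\mu$ and Lebesgue measure. The set $\Theta\subset\mathbf R^{d_\theta}$ is compact and convex, and $\Theta_0\subset\operatorname{int}\Theta$ is compact with nonempty interior.

Put $\underline s\equiv\lceil s\rceil-1$. The norm $\|g\|_s$ is the maximum of the sup norms of the derivatives of $g$ of order at most $\underline s$ and the $(s-\underline s)$-Hölder constants of those of order $\underline s$. The constants $s>0$ and $L>1$ are known.

**Assumption 2.1.** *(i) $m(x,v,\theta)$ is twice differentiable in $(v,\theta)$, for $v\in\mathbf R$ and $\theta$ in a neighborhood of $\Theta$; (ii) $m$ and these derivatives are continuous in $(x,v,\theta)$; (iii) $m_v>0$.*

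**Assumption 2.2.** *(i) $\{Y_i,X_i\}_{i=1}^n$ is i.i.d. and satisfies (1), with $U_i\perp X_i$, $U_i\sim U[0,1]$ and $\theta_0\in\Theta_0$; (ii) $X_i$ has a $\nu$-density $f$ with $1/L\le f\le L$; (iii) $h_0$ belongs to the set $\mathcal H$ of functions satisfying*
$$\sup_u\|h(\cdot,u)\|_s\le L,\qquad \frac1L\le\frac{h(z,u')-h(z,u)}{u'-u}\le L\quad(u\ne u').$$

For a model of the form (1) on a product support, these requirements follow from the hypotheses of Theorem 4.1 in Santos (2011), with $s>d/2$ and suitable $L$ and $\Theta_0$. In particular, his smoothness condition bounds $\partial_uh_0$ from above, and his upper bound on the conditional density of $Y_i$ bounds it from below.

The next condition is additional. Let $g_0\equiv h_0(\cdot,0)$, so that $m(x,g_0(z),\theta_0)$ is the lower endpoint of the support of $Y_i$ given $X_i=x$.

**Assumption 2.3.** *For a constant $c_0>0$, all $\theta\in\Theta$, and all continuous $g$ with $\|g\|_\infty\le L+1$,*
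$$\sup_{x\in\mathcal X}|m(x,g(z),\theta)-m(x,g_0(z),\theta_0)|\ge c_0\|\theta-\theta_0\|.$$

Thus a change in $\theta$ moves the endpoint in a way that no change in $g$ can undo. We write $\mathcal P$ for the set of triples $(\theta_0,h_0,f)$ satisfying Assumptions 2.2 and 2.3 with fixed $(s,L,c_0)$.

### 2.1 Transformation Models

The running example of Santos (2011) is
$$Y_i=\Lambda(W_i^\top\gamma_0+h_0(Z_i,U_i),\beta_0),\qquad\theta=(\beta,\gamma). \tag{M}$$
Here Assumption 2.3 follows from conditions on the link.

**Proposition 2.1.** *Let (M) satisfy Assumption 2.1 and one of the following conditions.*

*(a) The link is known, so $\beta$ is absent, and $\mathcal W$ lies in no affine hyperplane.*

*(b) $\mathcal W$ has nonempty interior and $\gamma\ne0$ throughout $\Theta$. In addition, for all admissible $\beta,\beta'$ and every open interval $I$:*

- *(b1) $\Lambda(c_1+c_2t,\beta')=\Lambda(t,\beta)$ on $I$, for some constants $c_1,c_2$, implies $\beta'=\beta$;*
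- *(b2) $t\mapsto\lambda^\top\Lambda_\beta(t,\beta)/\Lambda_t(t,\beta)$ is affine on $I$ only if $\lambda=0$.*

*Then Assumption 2.3 holds, with a common $c_0$, for all $\theta_0\in\Theta_0$ and $h_0\in\mathcal H$.*

**Example 2.1.** Part (a) covers $Y_i=W_i^\top\gamma_0+h_0(Z_i,U_i)$, including the case of a binary treatment. ■

**Example 2.2.** The link $\Lambda(t,\beta)=\beta^{-1}\arctan(\beta t)$ with $\beta>0$, used in the simulations of Santos (2011), satisfies (b1) and (b2). The identity in (b1) extends to $\mathbf R$ by analyticity, and comparing ranges gives $\beta'=\beta$. The ratio $\Lambda_\beta/\Lambda_t=t/\beta-\beta^{-2}(1+\beta^2t^2)\arctan(\beta t)$ is analytic and grows quadratically, which gives (b2). ■

### 2.2 Estimating Equation

Define
$$\tau\equiv\max\Big\{0,\frac{1+\sigma-2s/d}{d+2a}\Big\}.$$
Direct calculation shows that $\tau>0$ exactly when $s<d/\sqrt2$, and that
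$$2r=1+\sigma-d\tau,\qquad r>\sigma,\qquad r=s/d+a\tau\ \text{ if }\tau>0. \tag{3}$$
The tuning parameters are
$$\epsilon_0\equiv n^{-\sigma}\log^3n,\quad \epsilon\equiv n^{-\sigma}\log^5n,\quad b\asymp(\log^2n/n)^{1/d},\quad\delta\asymp n^{-1/d-\tau}, \tag{4}$$
with $1/b$ and $b/\delta$ integers. Split the sample into two halves.

*Preliminary estimator.* Partition $[0,1]^d$ into cubes of side $\asymp n^{-1/(s+d)}$. Partition $\mathcal W$ into sets of $\mu$-measure at least $1/\log n$ whose largest diameter tends to zero. The Voronoi cells of a maximal $t$-separated subset will do if $t\to0$ slowly. Call the products of these sets *cells*.

Using the first half, measurably select $\tilde\theta\in\Theta$ and $\tilde g$ with $\|\tilde g\|_s\le L$ such that:

- every observation satisfies $Y_i\ge m(X_i,\tilde g(Z_i),\tilde\theta)$;
- every cell contains an observation with $Y_i\le m(X_i,\tilde g(Z_i)+\epsilon_0,\tilde\theta)$.

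If no such pair exists, use a fixed one.

*Pairs.* The remaining steps use the second half. Partition $[0,1]^d$ into coarse cubes of side $b$, and these into fine cubes of side $\delta$. Let $(i_j,i_j')$, $1\le j\le N$, list the observations in the fine cubes that contain exactly two.

Given values $y=(y_k)$ attached to the observations, regress them on the polynomials in $Z_k$ of degree at most $\underline s$, separately in each coarse cube. Let $\mathcal L_jy$ be the difference of the residuals of pair $j$:
$$\mathcal L_jy=y_{i_j}-y_{i_j'}-\sum_kc_{jk}y_k. \tag{5}$$
The weights $c_{jk}$ depend only on the regressors, and vanish when $s\le1$.

*Final estimator.* Let $e(x,y,\theta)\equiv\sup\{v:m(x,v,\theta)\le y\}\in[-\infty,\infty]$ and $D(x,v,\theta)\equiv-m_\theta(x,v,\theta)/m_v(x,v,\theta)$. Fix a nondecreasing $C^\infty$ function $\psi$ equal to $-1$ on $[-\infty,1]$ and to $0$ on $[2,\infty]$. Set
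$$\tilde D(x)\equiv D(x,\tilde g(z),\tilde\theta),\qquad A_j\equiv\tilde D(X_{i_j})-\tilde D(X_{i_j'}),\qquad\Psi_j(z,v)\equiv A_j\,\psi\Big(\frac{v-\tilde g(z)}{\epsilon}\Big). \tag{6}$$
With $\Psi_{jk}(\theta)\equiv\Psi_j(Z_k,e(X_k,Y_k,\theta))$, define
$$T_j(\theta)\equiv\Psi_{ji_j}(\theta)-\Psi_{ji_j'}(\theta),\qquad S(\theta)\equiv\sum_{j=1}^N\Big\{T_j(\theta)-\sum_kc_{jk}\Psi_{jk}(\theta)\Big\}. \tag{7}$$
The estimator $\hat\theta$ is a root of $S$ in $\Theta$ nearest to $\tilde\theta$, or $\tilde\theta$ if there is no root. We estimate its variance by
$$\hat\Sigma\equiv\hat\Gamma^{-1}\hat\Omega(\hat\Gamma^{-1})^\top,\qquad\hat\Gamma\equiv\nabla S(\hat\theta),\qquad\hat\Omega\equiv\sum_jT_j(\hat\theta)T_j(\hat\theta)^\top, \tag{8}$$
with $\hat\Sigma\equiv I$ if this matrix is undefined or singular.

## 3 Consistency and Rates

The preliminary estimator locates the endpoint with an error that is small relative to the height $\epsilon$ of the strip.

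**Lemma 3.1.** *Under Assumption 2.1 there is a constant $C$ such that $\|\tilde\theta-\theta_0\|+\|\tilde g-g_0\|_\infty\le C\epsilon_0$ with probability tending to one, uniformly over $\mathcal P$.*

### 3.1 A Bound on the Rate of Convergence

Solving $S(\theta)=0$ will raise the exponent from $\sigma$ to $r$. In transformation models, it cannot be raised further.

**Theorem 3.1.** *Let (M) satisfy the conditions of Proposition 2.1, and define $\mathcal P$ with the constant $c_0$ given there. For every $\eta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\check\gamma}\ \sup_{P\in\mathcal P}P\big(|\check\gamma-\gamma_0^{(1)}|>n^{-r-\eta}\big)\ge\frac12,$$
*where $\gamma_0^{(1)}$ is any fixed coordinate of $\gamma_0$ and the infimum is over all estimators.*

The proof randomizes $h_0$ at two scales. At the finer scale, $h_0$ is made dependent on the design density so that it offsets a change in $\gamma_0$ at most observations. This leaves a vector $t$ of uncompensated shifts. With known endpoints, these shifts could be detected once $\sum_i|t_i|$ was large. Randomizing the endpoints at the coarser scale hides them as long as $n^\sigma\log n\sum_it_i^2\to0$.

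## 4 Inference

The main result holds for general $m$ and every $s>0$.

**Theorem 4.1.** *Let Assumption 2.1 hold. Along every sequence of elements of $\mathcal P$,*
$$\hat\Sigma^{-1/2}(\hat\theta-\theta_0)\xrightarrow{L}N(0,I).$$
*Moreover, there is a constant $C$ such that, with probability tending to one, the eigenvalues of $\hat\Sigma$ lie between $C^{-1}n^{-2r}\log^5n$ and $Cn^{-2r}\log^5n$.*

Hence $\hat\theta-\theta_0=O_p(n^{-r}\log^{5/2}n)$, and Wald confidence regions have asymptotically correct coverage, uniformly over $\mathcal P$. No density needs to be estimated.

**Corollary 4.1.** *Under the conditions of Theorem 3.1, $r$ is the supremum of the exponents $r'$ for which some estimator of $\theta_0$ has error $O_p(n^{-r'})$ uniformly over $\mathcal P$. Define*
$$s_*(d)\equiv\begin{cases}(\sqrt{17}-1)\,d/8,&d=1,2,\\[2pt] \big(\sqrt{(d+2)^2+8d^2}-d-2\big)/4,&d\ge3.\end{cases}$$
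*Then $s_*(d)<d/2$. If $s>s_*(d)$, then $\sqrt n(\hat\theta-\theta_0)\to0$ in probability uniformly over $\mathcal P$. If $s<s_*(d)$, no estimator is uniformly $\sqrt n$ consistent.*

**Remark 4.1.** Santos (2011) asks which distribution is best for the auxiliary quantile index in his estimator. Every choice covered by his theorem gives a nondegenerate limit at rate $\sqrt n$. In model (1) under Assumption 2.3, every such choice is therefore suboptimal by a power of $n$. For example, with $d=1$ and $s=2$ the exponent rises from $1/2$ to $5/6$. ■

### 4.1 Uninformative Endpoints

If Assumption 2.3 fails, the same pairs can be used with all quantiles. Let $(\tilde\theta,\tilde h)$ minimize, over $\Theta\times\mathcal H$, the first-half average of
$$\int_0^1\big(u-1\{Y_i<m(X_i,h(Z_i,u),\theta)\}\big)\big(Y_i-m(X_i,h(Z_i,u),\theta)\big)du.$$
Keep $b$ as in (4), take $\delta\asymp n^{-1/d}$, and replace (6) by
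$$\tilde D(x,v)\equiv\int D\Big(x,v+\frac t{\log n},\tilde\theta\Big)\psi'(t)dt,\qquad\Psi_j(z,v)\equiv\int_0^v\{\tilde D(X_{i_j},t)-\tilde D(X_{i_j'},t)\}dt. \tag{9}$$
Define $\hat\theta$ and $\hat\Sigma$ from (7) and (8) as before.

**Theorem 4.2.** *Fix a distribution satisfying Assumptions 2.1 and 2.2 with $s>d/2$. Suppose that (i) no $(\theta,h)\in\Theta\times\mathcal H$ with $\theta\ne\theta_0$ generates the true conditional quantile function, and (ii) for no $\lambda\ne0$ is $\lambda^\top D(x,h_0(z,u),\theta_0)$ a function of $(z,u)$ alone. Then the estimator based on (9) satisfies $\hat\Sigma^{-1/2}(\hat\theta-\theta_0)\xrightarrow{L}N(0,I)$. With probability tending to one, the eigenvalues of $n\hat\Sigma$ are bounded above and away from zero.*

Conditions (i) and (ii) follow from Assumptions 2.2 and 3.4(ii) of Santos (2011) for the parameter space $\Theta\times\mathcal H$. No approximation condition on projections is needed. We make no efficiency claim for this estimator.

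## 5 Conclusion

When the endpoint of the support identifies the parameter as in Assumption 2.3, normal inference is available at rate $n^{-r}$ up to logarithms. The exponent is optimal in the transformation models of Proposition 2.1. We have not determined the subpolynomial factors in the minimax rate, the case $s=s_*(d)$, or a lower bound for every $m$. Adaptation to $s$ and efficient computation of the preliminary estimators are also not addressed.

## APPENDIX

| Notation | Meaning |
|---|---|
| $c,\ C,\ \lesssim,\ \asymp$ | Constants and bounds that do not depend on $n$ or on the element of $\mathcal P$. |
| $\mathrm{TV}$ | Total variation distance. |
| $\nabla$ | Derivative with respect to $\theta$. |

**Proof of Proposition 2.1:** It suffices to show that, on $\Theta\times[-L-1,L+1]$,
$$\sup_w|\Lambda(w^\top\gamma'+v',\beta')-\Lambda(w^\top\gamma+v,\beta)|\ge c_0\|(\theta',v')-(\theta,v)\|.$$
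Otherwise there is a convergent sequence of pairs of distinct points along which the left side, divided by the distance between the points, tends to zero.

Suppose the two limits differ. Then $\Lambda(w^\top\gamma'+v',\beta')=\Lambda(w^\top\gamma+v,\beta)$ on $\mathcal W$ at these limits. In case (b), restrict $w$ to a segment in $\mathcal W$ with direction $\gamma$; then (b1) gives $\beta'=\beta$. In both cases strict monotonicity now gives $w^\top\gamma'+v'=w^\top\gamma+v$ on $\mathcal W$. The limits thus coincide, a contradiction.

Suppose the limits coincide. A subsequence of the normalized differences converges to a unit vector $(\dot\beta,\dot\gamma,\dot v)$ with $\dot\beta^\top\Lambda_\beta+\Lambda_t(w^\top\dot\gamma+\dot v)=0$ on $\mathcal W$. In case (b), the same segment and (b2) give $\dot\beta=0$. In both cases it follows that $(\dot\gamma,\dot v)=0$, again a contradiction. ■

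**Lemma A.1.** *Suppose $\|q\|_s\le C_1$, $\|q\|_\infty\le C_1t$ and $0<t\le C_1$. Then, with constants depending on $C_1$: (i) $|q(z)-q(z')|\lesssim t(\|z-z'\|/t^{1/s})^a$; (ii) $\|\psi(q/t)\|_s\lesssim1/t$.*

*Proof.* Let $\ell=(t/C_1)^{1/s}$. On a subcube $z_0+\ell[0,1]^d$, the function $q$ is within $O(t)$ of its Taylor polynomial, which is therefore $O(t)$. By equivalence of norms on polynomials, $\zeta\mapsto q(z_0+\ell\zeta)/t$ has bounded $\|\cdot\|_s$ norm. This gives (i) for points in a common subcube. For more distant points, (i) follows from the bound on $\|q\|_\infty$.

By the chain rule, composition with $\psi$ keeps the rescaled norm bounded. Hence the derivatives of $\psi(q/t)$ of order $l\le\underline s$ are $O(\ell^{-l})$. Those of order $\underline s$ have Hölder ratio $O(\ell^{-s})$ at distances up to $\ell$. At larger distances this bound follows from their sup norm. ■

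**Proof of Lemma 3.1:** In each cell, the expected number of first-half observations with $U_i\le\epsilon_0/L$ is $\gtrsim\log^2n$. There are $O(n\log n)$ cells, so with probability tending to one each contains such an observation. On this event $(\theta_0,g_0)$ satisfies the two constraints, and hence so does $(\tilde\theta,\tilde g)$.

Let $\Delta(x)\equiv m(x,\tilde g(z),\tilde\theta)-m(x,g_0(z),\theta_0)$. At an observation with $U_i\le\epsilon_0/L$, the first constraint gives $\Delta(X_i)\le C\epsilon_0$. At an observation supplied by the second constraint, $\Delta(X_i)\ge-C\epsilon_0$, because $Y_i\ge m(X_i,g_0(Z_i),\theta_0)$. Every cell contains observations of both kinds.

Averaging derivatives along a segment gives
$$\Delta(x)=\bar m_v(x)(\tilde g-g_0)(z)+\bar m_\theta(x)^\top(\tilde\theta-\theta_0). \tag{10}$$
The coefficients are uniformly bounded and equicontinuous, and $\bar m_v\ge c$. Put $t\equiv\epsilon_0+\|\tilde\theta-\theta_0\|+\|\tilde g-g_0\|_\infty$. Since $n^{-1/(s+d)}=o(\epsilon_0^{1/s})$, Lemma A.1(i) and (10) show that $\Delta$ oscillates by $o(1)t$ on each cell. Thus $\|\Delta\|_\infty\le C\epsilon_0+o(1)t$.

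Assumption 2.3 gives $\|\tilde\theta-\theta_0\|\lesssim\|\Delta\|_\infty$, and then (10) gives $\|\tilde g-g_0\|_\infty\lesssim\|\Delta\|_\infty$. Hence $t\le C\epsilon_0+o(1)t$, which proves the claim. ■

For the lower bound, fix a smooth $\chi\ge0$ with compact support in $(-1,1)^d$ and $\sum_{j\in\mathbf Z^d}\chi(\cdot-j)=1$. A *$t$-window* is a set $Q=t(j+(-1,1)^d)$ that meets $[0,1]^d$. Write $\zeta_Q(z)=z/t-j$ and $\chi_Q=\chi\circ\zeta_Q$. The parity of $j$ divides the windows into $2^d$ classes, each consisting of disjoint sets.

Let $\ell\equiv n^{-1/(s+d)}$ and $\epsilon_*\equiv n^{-\sigma}/\log n$. Let $G_0$ and $G_1$ be independent copies of $\sum_Qg_Q\chi_Q$. The sum is over $\ell$-windows, and the $g_Q$ are independent with density $2g/\epsilon_*^2$ on $[0,\epsilon_*]$. Both functions take values in $[0,\epsilon_*]$ and have $\|\cdot\|_s$ norm $O(1/\log n)$.

**Lemma A.2.** *Fix $z_1,\dots,z_n$ with at most $1/\epsilon_*$ points in each $\ell$-window. For $t\in\mathbf R^n$, let $K_t$ be the law of a vector $V$ whose coordinates, given $(G_0,G_1)$, are independent and uniform on $[t_i+G_0(z_i),\,t_i+1-G_1(z_i)]$. For large $n$,*
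$$\mathrm{TV}(K_t,K_{t'})\le C\|t-t'\|/\sqrt{\epsilon_*}.$$

*Proof.* By translation take $t'=0$. We may assume $\|t\|\le\sqrt{\epsilon_*}$, since otherwise the bound is trivial. Write $t_i=\sum_Qt_i\chi_Q(z_i)$. Shift the lower endpoints one class of windows at a time, and then do the same for the upper endpoints. All intervals that arise have length in $[1/2,2]$. There are $2^{d+1}$ steps, and by reflection it suffices to bound a step that moves lower endpoints.

Condition on all coefficients except those of $G_0$ in the class being moved. By convexity of total variation it suffices to bound the conditional distance. Both conditional laws are products over the windows of the class, with a common factor for the unaffected observations.

Consider one window and its $k\le1/\epsilon_*$ points with $\chi_i\equiv\chi_Q(z_i)>0$. Join the two laws by the path on which, given $g_Q=g$,
$$V_i\sim U[c_i+\chi_i(g+\vartheta t_i),\,c_i'],\qquad 0\le\vartheta\le1,$$
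where $c_i,c_i'$ are fixed by the conditioning. On $\{y:y_i\le c_i'\ \forall i\}$ the mixture density is
$$q_\vartheta(y)=\int_0^{\epsilon_*}1\{g\le M\}\frac{2g}{\epsilon_*^2}\,w(g,\vartheta)\,dg,$$
where
$$M\equiv\min_iM_i,\qquad M_i\equiv\frac{y_i-c_i}{\chi_i}-\vartheta t_i,\qquad w(g,\vartheta)\equiv\prod_i\{c_i'-c_i-\chi_i(g+\vartheta t_i)\}^{-1}.$$
We have $|\partial_\vartheta\log w|\le2\sum_i|t_i|$. Also $|\partial_g\log w|\le2k$, so $w$ varies by a factor of at most $e^2$ over $g\in[0,\epsilon_*]$. The function $q_\vartheta(y)$ is Lipschitz in $\vartheta$. If $I$ denotes the index attaining $M$, then almost everywhere
$$|\partial_\vartheta q_\vartheta|\le\Big(\frac{2e^2|t_I|}{M}1\{0<M<\epsilon_*\}+2\sum_i|t_i|\Big)q_\vartheta.$$

Given $g$, the variable $M_i$ is at least $g$ and has density at most 2. Its unconditional density at $u\in(0,\epsilon_*)$ is therefore at most $2u^2/\epsilon_*^2$. It follows that
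$$\int\frac{(\partial_\vartheta q_\vartheta)^2}{q_\vartheta}\lesssim\sum_it_i^2\int_0^{\epsilon_*}\frac1{u^2}\frac{u^2}{\epsilon_*^2}du+k\sum_it_i^2\lesssim\frac{\sum_it_i^2}{\epsilon_*}.$$
Integrate $\partial_\vartheta\sqrt{q_\vartheta+\iota}$ over $\vartheta$, apply Cauchy–Schwarz, and let $\iota\downarrow0$. This gives the same bound for $\int(\sqrt{q_1}-\sqrt{q_0})^2$. Squared Hellinger distance is subadditive over products and bounds $\mathrm{TV}^2$. Summing over the disjoint windows completes the proof. ■

The next two lemmas follow the moment matching strategy of Aronow and Lopatto (2026). Lemma A.3 gives an exact translation of a latent distribution, as Lemma A.2 requires. Lemma A.4 is a first-order version of their interpolation estimate.

Let $\mathcal Y\equiv\mathcal W\times(-1,1)^d$. The *cost* of a function $F$ on $\mathcal Y^k$ is the infimum of $\sum_l|c_l|$ over countable representations $F(y)=\sum_lc_l\prod_{i\le k}u_{li}(y_i)$ with measurable $|u_{li}|\le1$. Cost is subadditive and submultiplicative, and it dominates the sup norm. Let $p(\xi)\equiv\prod_{j\le J}(\pi\cosh\xi_j)^{-1}$, a probability density on $\mathbf R^J$.

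**Lemma A.3.** *Fix $K,J\ge1$ and $c_1\in(0,1)$. There is $c_2>0$ with the following property. Let $\Delta_0=0$, and for $1\le k\le K$ let $\Delta_k:\mathcal Y^k\to\mathbf R^J$ be symmetric, with coordinates of cost at most $c_2$. Then there are a countable set $\mathcal F$ of measurable functions $\mathcal Y\to[1-c_1,1]$, finite positive measures $\Pi_0,\Pi_1$ on $\mathbf R^J\times\mathcal F$, and positive functions $M_k$, such that*
$$\int1\{\xi\in B\}\prod_{i=1}^k\varphi(y_i)\,\Pi_\omega(d\xi,d\varphi)=M_k(y)\int_Bp(\xi+\omega\Delta_k(y))\,d\xi \tag{11}$$
*for $\omega\in\{0,1\}$, $0\le k\le K$, $y\in\mathcal Y^k$ and Borel $B$.*

*Proof.* For measurable $u:\mathcal Y\to[-1,1]$, let $[u]$ be the array $(1,u,u^{\otimes2},\dots,u^{\otimes K})$. Give an array the norm $\inf\sum_l|c_l|$, over countable representations $\sum_lc_l[u_l]$. Arrays are multiplied entry by entry. Since $[u][u']=[uu']$, the norm is submultiplicative. Constants below depend only on $(K,J,c_1)$.

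The map $t\mapsto[tu]$ is a polynomial of degree at most $K$. By interpolation at $K+1$ points of $[0,1]$, the array with $u^{\otimes k}$ in position $k$ and zeros elsewhere has norm at most $C$. By polarization, the symmetrization of $u_1\otimes\dots\otimes u_k$ equals
$$\frac1{2^kk!}\sum_{\varepsilon\in\{\pm1\}^k}\varepsilon_1\cdots\varepsilon_k\Big(\sum_i\varepsilon_iu_i\Big)^{\otimes k}.$$
Hence each of the $J$ coordinates of $\Delta\equiv(\Delta_0,\dots,\Delta_K)$ has norm at most $Cc_2$.

The map $t\mapsto[1+t(u-1)]$ is also a polynomial of degree at most $K$. Extrapolating from $K+1$ points of $[0,c_1/2]$ to $t=1$ writes $[u]$ as a bounded linear combination of arrays $[\varphi]$ with $1-c_1\le\varphi\le1$. Thus, for each such $\varphi$ and each multi-index $\alpha\ne0$, there is a discrete signed measure $\kappa_\alpha(\varphi,\cdot)$ on such functions with
$$[\varphi]\Delta^\alpha=\int[\varphi']\,\kappa_\alpha(\varphi,d\varphi')$$
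and with total variation at most $C(Cc_2)^{|\alpha|}$.

Next, $p(\xi+t)/p(\xi)=\prod_j(\cosh t_j+\tanh\xi_j\sinh t_j)^{-1}$. For complex $|t_j|\le1/3$, each denominator is within $e^{1/3}-1<1/2$ of one. Cauchy's estimates give
$$p(\xi+t)/p(\xi)=1+\sum_{\alpha\ne0}c_\alpha(\xi)t^\alpha,\qquad|c_\alpha(\xi)|\le2^J3^{|\alpha|}.$$

Choose $c_2<1/3$ so small that the kernel $\bar\kappa\equiv\sum_{\alpha\ne0}2^J3^{|\alpha|}|\kappa_\alpha|$ has mass at most $1/2$. Let $\delta_{\mathbf 1}$ be the unit mass at the constant function one, and put $\pi_*\equiv\sum_{l\ge0}\delta_{\mathbf 1}\bar\kappa^l$. This is a finite measure on a countable set $\mathcal F$, and $\pi_*\bar\kappa\le\pi_*$. Therefore
$$\pi_\xi\equiv\pi_*+\sum_{\alpha\ne0}c_\alpha(\xi)\,\pi_*\kappa_\alpha$$
satisfies $0\le\pi_\xi\le2\pi_*$. With $M\equiv\int[\varphi]\,d\pi_*$, we obtain $\int[\varphi]\,d\pi_\xi=M\,p(\xi+\Delta)/p(\xi)$. Take $\Pi_0=p(\xi)d\xi\,\pi_*(d\varphi)$ and $\Pi_1=p(\xi)d\xi\,\pi_\xi(d\varphi)$. ■

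**Lemma A.4.** *Fix $K$. For integers $T\ge0$ and $1\le k\le K$, and points $\zeta_1,\dots,\zeta_k\in(-1,1)^d$, there are polynomials $P_1,\dots,P_k$ of degree at most $K-1$, permuted when the points are permuted, such that:*

*(i) $P_i(\zeta_j)=0$ for $j\ne i$, $P_i(\zeta_i)\in[0,1]$, and $P_1\equiv1$ if $k=1$;*

*(ii) as functions of the points, their coefficients have cost at most $C(T+1)^K2^T$;*

*(iii) $\int(1-P_i(\zeta_i))\,d\zeta_1\cdots d\zeta_k\le C(T+1)^K2^{-dT}$.*

*Proof.* Let $\varsigma_0$ be smooth, radial and nonincreasing, equal to one for $\|y\|\le2\sqrt d$ and to zero for $\|y\|\ge4\sqrt d$. Put $\varsigma(y)=\varsigma_0(y)-\varsigma_0(2y)\ge0$. Then $\sum_{l\ge0}\varsigma(2^ly)=1$ for $0<\|y\|\le2\sqrt d$. Let $F_l(y)=\varsigma(2^ly)y/\|y\|^2$, with $F_l(0)=0$, and define
$$P_i(\zeta)\equiv\sum_{l:\ \sum_{j\ne i}l_j\le T}\ \prod_{j\ne i}(\zeta-\zeta_j)^\top F_{l_j}(\zeta_i-\zeta_j),$$
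where the $l_j$ are nonnegative integers. Property (i) is immediate.

For distinct points, $1-P_i(\zeta_i)$ is the sum of $\prod_{j\ne i}\varsigma(2^{l_j}(\zeta_i-\zeta_j))$ over $\sum l_j>T$. Each term has integral $O(2^{-d\sum l_j})$, which gives (iii).

Finally, $F_l(y)=2^lF_0(2^ly)$, and $F_0$ is smooth with compact support. On $[-4\sqrt d,4\sqrt d]^d$, the Fourier coefficient of $F_l$ at $j\in\mathbf Z^d$ is thus $O(2^{l-ld}(1+2^{-l}\|j\|)^{-d-1})$. These coefficients have absolute sum $O(2^l)$. A sine or cosine of a linear function of $\zeta_i-\zeta_j$ has cost at most 2. So the coordinates of $F_l(\zeta_i-\zeta_j)$ have cost $O(2^l)$, and (ii) follows by submultiplicativity. ■

**Proof of Theorem 3.1:** Fix $\eta>0$ and let $\rho\equiv n^{-r-2s\eta}$. Fix $(\beta_*,\gamma_*)$ in the interior of $\Theta_0$. Under hypothesis $\omega\in\{0,1\}$, add $\omega\rho$ to $\gamma_*^{(1)}$ and take
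$$h(z,u)=H(z)+(1-u)G_0(z)+u(1-G_1(z)).$$
Here $(H,f)$ has a prior that depends on $\omega$ and is independent of $(G_0,G_1)$. Since $L>1$, we have $h\in\mathcal H$ for large $n$ whenever $\|H\|_s=o(1)$.

We will show that both priors give $\mathcal P$ probability $1-o(1)$, and that the two mixture laws of the data have $\mathrm{TV}=o(1)$. Every test between the hypotheses then has error probabilities summing to at least $1-o(1)$. Hence every estimator errs by at least $\rho/2$ with probability at least $1/2-o(1)$ somewhere in $\mathcal P$. As $\eta$ is arbitrary, this proves the theorem.

The data are equivalent to $X_i$ and $V_i\equiv\Lambda^{-1}(Y_i,\beta_*)-W_i^\top\gamma_*$. Given $(H,f)$ and the regressors, $V$ has the law $K_{t^\omega}$ of Lemma A.2, with
$$t_i^\omega=\omega\rho W_i^{(1)}+H(Z_i).$$
All our design densities satisfy $f\le L$, so an $\ell$-window has expected count $O(n^\sigma)$. By Chernoff's bound, the occupancy condition of Lemma A.2 holds with probability tending to one.

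If $\tau=0$, take $H=0$ and $f=1$. Then $\|t^1-t^0\|^2/\epsilon_*\lesssim\rho^2n^{1+\sigma}\log n\to0$ by (3), and we are done. Assume from now on that $\tau>0$.

*Step 1: the priors.* If $s\le1$, set $b_*=n^{-1/d-\tau-\eta}$ and $T=0$. If $s>1$, set $b_*=n^{-1/d-\eta}$ and $T=\lceil\tau\log_2n\rceil$. In both cases (3) gives
$$nb_*^d\le n^{-d\eta},\qquad b_*^s2^{-T}\asymp n^{-r-s\eta},\qquad nb_*^d2^{-dT}\asymp n^{-d\tau-d\eta}. \tag{12}$$
Fix an integer $K>\max\{1,1/(d\eta)\}$, and $c_1\in(0,1)$ with $(1-c_1)^{2^d}\ge1/L$. Let $R_\xi$ be the polynomial of degree at most $K-1$ with coefficient vector $\xi\in\mathbf R^J$. Put $A_*\equiv b_*^s/\log^3n$.

For $y_i=(w_i,\zeta_i)$, let $\Delta_k(y)$ be the coefficient vector of $(\rho/A_*)\sum_{i\le k}w_i^{(1)}P_i$, with $P_i$ from Lemma A.4. This function is symmetric. By (12), its coordinates have cost $O(n^{-s\eta}\log^{K+3}n)$. For large $n$, Lemma A.3 therefore supplies $\Pi_0$ and $\Pi_1$.

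Attach a pair $(\xi_Q,\varphi_Q)$ to each $b_*$-window, and set
$$H(z)=A_*\sum_Q\chi_Q(z)R_{\xi_Q}(\zeta_Q(z)),\qquad F(x)=\prod_{Q\ni z}\varphi_Q(w,\zeta_Q(z)),\qquad f=\frac F{\int F\,d\nu}.$$
Then $1/L\le f\le L$. The prior under $\omega$ is the probability measure proportional to
$$\Big(\int F\,d\nu\Big)^n\prod_Q\Pi_\omega(d\xi_Q,d\varphi_Q). \tag{13}$$

*Step 2: the conditional laws.* Let $\mathcal E$ be the event that every $b_*$-window contains at most $K$ observations. Under either mixture,
$$P(\mathcal E^c)\lesssim b_*^{-d}(nb_*^d)^{K+1}\le n^{1-Kd\eta}\to0.$$
Let $y_Q$ list the $k_Q$ points $(W_i,\zeta_Q(Z_i))$ with $Z_i\in Q$. The first factor in (13) cancels the denominator of $\prod_if(X_i)$. By (11), the joint density of the regressors and $(\xi_Q)_Q$ on $\mathcal E$ is thus proportional to
$$\prod_QM_{k_Q}(y_Q)\,p(\xi_Q+\omega\Delta_{k_Q}(y_Q)).$$
Given $\mathcal E$, the regressors therefore have the same law under both hypotheses. Given also the regressors, the vectors $\xi_Q+\omega\Delta_{k_Q}(y_Q)$ are independent with density $p$.

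The density $p$ has exponential tails, the $\Delta_k$ are bounded, and the number of windows is polynomial in $n$. So $\max_Q\|\xi_Q\|\le\log^2n$ with probability tending to one. In that case $\|H\|_s\lesssim1/\log n$. With Proposition 2.1, this shows that both priors give $\mathcal P$ probability $1-o(1)$.

*Step 3: coupling.* Couple the two laws conditioned on $\mathcal E$ by using the same regressors and setting $\xi_Q^1=\xi_Q^0-\Delta_{k_Q}(y_Q)$. Let $P_{iQ}$ be the value at $\zeta_Q(Z_i)$ of the polynomial that Lemma A.4 assigns to observation $i$ in window $Q$. Part (i) of that lemma and $\sum_Q\chi_Q=1$ give
$$t_i^1-t_i^0=\rho W_i^{(1)}\sum_{Q\ni Z_i}\chi_Q(Z_i)(1-P_{iQ}).$$
Hence $\|t^1-t^0\|^2\lesssim\rho^2\sum_Q\sum_{i:Z_i\in Q}(1-P_{iQ})$, and windows with one observation contribute nothing.

Before conditioning on $\mathcal E$, the regressors are a mixture of i.i.d. samples with densities at most $L$. Summing over the possible sets of observations in a window, Lemma A.4(iii) and (12) give
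$$E\big[\|t^1-t^0\|^2\,\big|\,\mathcal E\big]\lesssim\rho^2b_*^{-d}\sum_{k=2}^K(nb_*^d)^k(T+1)^K2^{-dT}\lesssim\rho^2n^{1-d\tau}\log^Kn.$$
By (3) this is $o(\epsilon_*)$. Lemma A.2, convexity of total variation and $P(\mathcal E^c)\to0$ now show that the mixtures have $\mathrm{TV}=o(1)$. ■

**Lemma A.5.** *Let Assumption 2.2 hold, let $b$ be as in (4), and suppose $\delta\lesssim n^{-1/d}$ and $n^2\delta^d\to\infty$. Fix a cube $R\subseteq[0,1]^d$ and disjoint sets $B_1,B_2\subset\mathcal W$ of positive $\mu$-measure. With probability tending to one, uniformly in $f$:*

*(i) $\max_j\sum_k|c_{jk}|+\max_k\sum_j|c_{jk}|\lesssim\delta/b=o(1)$;*

*(ii) $|\mathcal L_j(q(Z_k))_k|\lesssim\|q\|_s\delta^ab^{s-a}$ for all $j$ and $q$;*

*(iii) $N\asymp n^2\delta^d$, and at least $cN$ pairs lie in $R$ and have one $W$ in $B_1$ and the other in $B_2$.*

*Proof.* Rescale a coarse cube to the unit cube and use a fixed polynomial basis. The expected Gram matrix has eigenvalues $\asymp nb^d\asymp\log^2n$. By Bernstein's inequality and a union bound, all sample Gram matrices have eigenvalues of this order, and all coarse cubes contain $\asymp nb^d$ observations. The basis vectors of a pair differ by $O(\delta/b)$. So $|c_{jk}|\lesssim(\delta/b)/(nb^d)$ within the pair's coarse cube, and $c_{jk}=0$ outside it. This proves (i).

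For $s\le1$, (ii) is the Hölder condition. For $s>1$, subtract from $q$ its Taylor polynomial at $Z_{i_j}$, which $\mathcal L_j$ annihilates. By (i), the remainder contributes at most $C\|q\|_s(\delta^s+(\delta/b)b^s)\lesssim\|q\|_s\delta b^{s-1}$.

For (iii), let $n_2$ be the size of the second half. A fine cube $Q$ has probability $p_Q\asymp\delta^d\lesssim1/n$. The event $E_Q$ that it yields a pair has probability $n_2(n_2-1)\pi_Q(1-p_Q)^{n_2-2}$, with $\pi_Q\asymp\delta^{2d}$. The same holds for a pair of the specified type. For $Q\ne Q'$, the multinomial formula and $1-p_Q-p_{Q'}\le(1-p_Q)(1-p_{Q'})$ give
$$P(E_Q\cap E_{Q'})\le(1+C/n)P(E_Q)P(E_{Q'}).$$
Each of the two counts thus has mean $M\asymp n^2\delta^d$ and variance at most $M+CM^2/n$. Chebyshev's inequality finishes the proof. ■

In the remaining proofs we condition on the first half and on the regressors of the second half. We fix any sequence of their values satisfying the conclusions of Lemma A.5, for finitely many triples $(R,B_1,B_2)$, and the stated bound on the preliminary estimator. Only the independent variables $U_k$ remain random. The conditioning events have probability tending to one, so limits that hold along every such sequence also hold unconditionally.

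By the implicit function theorem and compactness, $e_k(\theta)\equiv e(X_k,Y_k,\theta)$ has two bounded derivatives on a ball of fixed radius around $\theta_0$. Moreover,
$$e_k(\theta_0)=h_0(Z_k,U_k),\qquad\nabla e_k(\theta_0)=D(X_k,h_0(Z_k,U_k),\theta_0).$$

**Lemma A.6.** *Let $\epsilon\in(0,1]$ and $\varrho\to0$ satisfy $N\epsilon\to\infty$ and $\sqrt{\epsilon/N}+\|\tilde\theta-\theta_0\|=o(\varrho)$. Let $I_k=1\{U_k\le C\epsilon\}$. Suppose that, uniformly in $j$, $k$ and $\|\theta-\theta_0\|\le\varrho$:*

*(a) $\|\Psi_{jk}(\theta_0)\|+\epsilon\|\nabla\Psi_{jk}(\theta_0)\|\lesssim I_k$, and*
$$\|\Psi_{jk}(\theta)-\Psi_{jk}(\theta_0)\|+\epsilon\|\nabla\Psi_{jk}(\theta)-\nabla\Psi_{jk}(\theta_0)\|\le o(1)I_k;$$

*(b) $\|ES(\theta_0)\|=o(\sqrt{N\epsilon})$;*

*(c) $\|ET_j(\theta_0)\|^2=o(\epsilon)$, and $\Omega\equiv\sum_j\operatorname{Var}T_j(\theta_0)$ has eigenvalues $\gtrsim N\epsilon$;*

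*(d) $\Gamma\equiv\sum_jE\nabla T_j(\theta_0)$ has singular values $\gtrsim N$.*

*Then $\hat\Sigma^{-1/2}(\hat\theta-\theta_0)\xrightarrow{L}N(0,I)$, and the eigenvalues of $\hat\Sigma$ are $\asymp\epsilon/N$ with probability tending to one.*

*Proof.* By (a), $\|\Omega\|\lesssim N\epsilon$ and $\|\Gamma\|\lesssim N$. Write $S=\sum_jT_j-\sum_kR_k$ with $R_k=\sum_jc_{jk}\Psi_{jk}$. By Lemma A.5(i), the numbers $\bar c_k=\sum_j|c_{jk}|$ satisfy $\max_k\bar c_k=o(1)$ and $\sum_k\bar c_k=o(N)$.

The $R_k(\theta_0)$ are independent, so their sum has variance $O(\epsilon\sum_k\bar c_k^2)=o(N\epsilon)$. With (b), this gives
$$S(\theta_0)=\sum_j\{T_j(\theta_0)-ET_j(\theta_0)\}+o_p(\sqrt{N\epsilon}).$$
The pairs are disjoint, so the summands are independent. They are bounded and $N\epsilon\to\infty$, so Lindeberg's theorem gives $\Omega^{-1/2}S(\theta_0)\xrightarrow{L}N(0,I)$.

Let suprema be over $\|\theta-\theta_0\|\le\varrho$. By (a), both $E\sup\|\sum_k\nabla R_k(\theta)\|$ and $E\sup\|\sum_j\{\nabla T_j(\theta)-\nabla T_j(\theta_0)\}\|$ are $o(N)$. The entries of $\sum_j\nabla T_j(\theta_0)$ have variance $O(N/\epsilon)=o(N^2)$. Hence
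$$\sup\|\Gamma^{-1}\nabla S(\theta)-I\|=o_p(1). \tag{14}$$
Also $\Gamma^{-1}S(\theta_0)=O_p(\sqrt{\epsilon/N})=o_p(\varrho)$. With probability tending to one, $\theta\mapsto\theta-\Gamma^{-1}S(\theta)$ is therefore a contraction of the ball into itself. Its fixed point is the only root of $S$ in the ball, and lies within $o_p(\varrho)$ of $\theta_0$. It is thus the root nearest to $\tilde\theta$. By (14),
$$\hat\theta-\theta_0=-\Gamma^{-1}S(\theta_0)+o_p(\sqrt{\epsilon/N}),\qquad\hat\Gamma=\Gamma+o_p(N).$$

Finally, $\sum_jT_j(\theta_0)T_j(\theta_0)^\top$ has mean $\Omega+o(N\epsilon)$, and its entries have variance $O(N\epsilon)$. Replacing $\theta_0$ by $\hat\theta$ changes it by at most $o(1)\sum_j(I_{i_j}+I_{i_j'})=o_p(N\epsilon)$. So $\hat\Omega=\Omega+o_p(N\epsilon)$, and both claims follow. ■

**Proof of Theorem 4.1:** We apply Lemma A.6 with $\varrho=\epsilon/\log n$. We have $N\asymp n^{1-d\tau}$, so (3) gives $\epsilon/N\asymp n^{-2r}\log^5n$. Since $r>\sigma$, it follows that $N\epsilon\to\infty$ and $\sqrt{\epsilon/N}=o(\varrho)$. By Lemma 3.1, $\|\tilde\theta-\theta_0\|+\|\tilde g-g_0\|_\infty=o(\varrho)$.

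*Rank.* We first show that
$$\sum_j(\lambda^\top A_j)^2\gtrsim N\quad\text{for all unit vectors }\lambda. \tag{15}$$
Let $D_0(x)=D(x,g_0(z),\theta_0)$ and fix $w_*\in\mathcal W$. Apply Assumption 2.3 with $\theta=\theta_0+t\lambda$ and $g(z)=g_0(z)+t\lambda^\top D_0(w_*,z)$, and let $t\to0$. Since $m_v$ is bounded on compact sets, there is a point $(w,z)$ with
$$|\lambda^\top\{D_0(w,z)-D_0(w_*,z)\}|\ge c.$$
The functions $D_0$ are equicontinuous over $\mathcal P$. Choose fixed finite partitions of $\mathcal W$ into sets of positive measure, and of $[0,1]^d$ into cubes, such that $D_0$ oscillates by at most $c/8$ on each product. Then $w$ and $w_*$ lie in different sets $B_1$ and $B_2$, and $z$ lies in some cube $R$. As $\|\tilde D-D_0\|_\infty\to0$, each pair counted in Lemma A.5(iii) has $|\lambda^\top A_j|\ge c/2$. There are finitely many triples, so (15) follows.

*Condition (a).* Write $\Psi_{jk}=A_j\psi_k$ with $\psi_k(\theta)=\psi((e_k(\theta)-\tilde g(Z_k))/\epsilon)$. The $A_j$ are bounded. On the ball, $e_k(\theta)-\tilde g(Z_k)\ge U_k/L-o(\epsilon)$. So $\psi_k$ vanishes there unless $U_k\le3L\epsilon$. Its derivatives of order $l\le2$ are $O(\epsilon^{-l})$. Since $\varrho/\epsilon\to0$, (a) holds.

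*Condition (b).* Let $q_u=h_0(\cdot,u)-\tilde g$. Then $E\psi_k(\theta_0)=q(Z_k)$, where
$$q(z)=\int_0^{3L\epsilon}\psi(q_u(z)/\epsilon)\,du.$$
For $u\le3L\epsilon$ we have $\|q_u\|_\infty\lesssim\epsilon$ and $\|q_u\|_s\le2L$. By Lemma A.1(ii), the integrand has $\|\cdot\|_s$ norm $O(1/\epsilon)$. The interval has length $O(\epsilon)$, so $\|q\|_s\lesssim1$. Lemma A.5(ii) now yields
$$\frac{\|ES(\theta_0)\|^2}{N\epsilon}\lesssim\frac{N\delta^{2a}b^{2(s-a)}}{\epsilon}\asymp n^{1+\sigma-2s/d-(d+2a)\tau}(\log n)^{4(s-a)/d-5}.$$
If $s>d/\sqrt2$, the power of $n$ is negative. Otherwise it is zero and the power of $\log n$ is negative. Thus (b) holds.

*Condition (c).* We have $|E\psi_k(\theta_0)|\lesssim\epsilon$, so $\|ET_j(\theta_0)\|^2=o(\epsilon)$. Also $\psi_k(\theta_0)=-1$ when $U_k\le\epsilon/(2L)$, so $\operatorname{Var}\psi_k(\theta_0)\gtrsim\epsilon$. Condition (c) follows from (15).

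*Condition (d).* Let $\kappa(z)=\epsilon^{-1}\int_0^{3L\epsilon}\psi'(q_u(z)/\epsilon)\,du$. On this range of $u$, the argument of $\psi'$ covers $[1,2]$. The map $u\mapsto q_u(z)$ is bi-Lipschitz, so a change of variables gives $1/L\le\kappa\le L$. By continuity of $D$,
$$E\nabla\psi_k(\theta_0)=\kappa(Z_k)\tilde D(X_k)+o(1)$$
uniformly in $k$. By Lemma A.1(i), $|\kappa(Z_{i_j})-\kappa(Z_{i_j'})|\lesssim(\delta/\epsilon^{1/s})^a\to0$. Therefore $\Gamma=\sum_j\kappa(Z_{i_j})A_jA_j^\top+o(N)$, and (15) gives (d).

All these bounds are uniform over $\mathcal P$, so Lemma A.6 proves the theorem. ■

**Proof of Corollary 4.1:** The first claim combines Theorems 3.1 and 4.1. The first term in (2) always exceeds $1/2$, so $r-1/2$ has the sign of $s+a\sigma-d/2$. This expression increases strictly in $s$, and its zero lies below $d/2$. For $d\le2$ the zero is below one and solves $4s^2+ds-d^2=0$. For $d\ge3$ it is above one and solves $2s^2+(d+2)s-d^2=0$. The positive roots are $s_*(d)$. The remaining claims follow from the two theorems. ■

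**Proof of Theorem 4.2:** Constants may now depend on the fixed distribution. By the Arzelà–Ascoli theorem, $\Theta\times\mathcal H$ is compact when $\mathcal H$ carries the sup norm. The loss is bounded and Lipschitz in $(\theta,h)$, so the sample criterion converges uniformly to its continuous expectation. Conditional quantiles are unique, so every population minimizer generates the true quantile function. Condition (i) then gives $\tilde\theta\xrightarrow{p}\theta_0$.

Choose $\varrho\to0$ with $\varrho\ge n^{-1/4}$ and $P(\|\tilde\theta-\theta_0\|\le\varrho^2)\to1$. We apply Lemma A.6 with $\epsilon=1$, $I_k=1$ and $N\asymp n$.

The function $\Psi_j$ in (9) depends only on $v$. Write $\dot\Psi_j$ for its derivative. On compact sets the $\dot\Psi_j$ are uniformly bounded and equicontinuous, which gives (a). The derivatives of $\Psi_j$ up to order $\underline s+1$ are $O(\log^sn)$. By the chain rule, $\int\Psi_j(h_0(\cdot,u))du$ has $\|\cdot\|_s$ norm $O(\log^sn)$. Lemma A.5(ii) gives $\|ES(\theta_0)\|\lesssim nb^s\log^sn$, which is $o(\sqrt n)$ because $s>d/2$. This is (b). By continuity of $h_0$, we also have $ET_j(\theta_0)=o(1)$.

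Condition (ii) and compactness of the unit sphere give $c>0$ with the following property. For each unit $\lambda$ there is $(z,u)$ at which $\lambda^\top D((w,z),h_0(z,u),\theta_0)$ varies by at least $c$ over $w$. Apply uniform continuity and the partition argument used for (15). For a fixed positive fraction of the pairs, we obtain
$$|\lambda^\top\dot\Psi_j(h_0(Z_{i_j},u))|\ge c/2 \tag{16}$$
on an interval of $u$ of fixed positive length. On this interval $\lambda^\top\Psi_j(h_0(Z_{i_j},u))$ is monotone, with slope at least $c/(2L)$ in absolute value. Its variance is thus bounded below, which gives (c).

Finally, uniform continuity gives, uniformly in $j$,
$$E\nabla T_j(\theta_0)=\int_0^1\dot\Psi_j(h_0(Z_{i_j},u))\,\dot\Psi_j(h_0(Z_{i_j},u))^\top du+o(1).$$
Together with (16), this gives (d). ■
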